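\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ac}{\mathcal A}

\begin{document}

\title{Waste--free mean--field limits of Nash equilibria\\ in consensus dynamics with two competing groups of leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two groups of $N$ noisy leaders steer a population of followers on the real line. Each group pays a quadratic price for its control and a terminal cost, which increases with the followers' mean opinion for one group and decreases for the other. The formal limit $N\to\infty$ is an ill--posed elliptic system in which the groups push against each other. In three settings we prove that the exact closed--loop Nash equilibrium tends instead to a \emph{waste--free} outcome: at most one group acts, and it minimises its effort plus the sum of the two terminal costs. The first setting is that of step costs, smoothed under a convexity condition which is automatic when the groups share a fixed number of seats. The second is that of a Baire--generic seats--votes curve, smoothed at any rate. In the third the costs are smooth, strictly monotone and affine at infinity, a Baire--generic weak external field is present, and convergence holds along a subsequence.
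\end{abstract}

\section{Introduction}
Kinetic and mean--field equations are a standard way to describe how leaders influence a large population \cite{APZ14,DMPW}. In \cite{APZ}, Albi, Pareschi and Zanella let several groups of leaders compete under complete information, every leader being driven by the sum of all the strategies. They replace the resulting differential game by an instantaneous best reply and derive Boltzmann and Fokker--Planck models from it. This leaves open what the equilibria of the game itself do when the number of agents is large.

There is a serious obstruction. When two players push a scalar state in opposite directions, the first order Hamilton--Jacobi system for their values is elliptic and its Cauchy problem is ill posed. Bressan and Shen constructed equilibria in the hyperbolic case \cite{BS1}. In the ill--posed case they obtained from vanishing viscosity special chattering solutions, which appeared to be unstable, and they proposed to replace Nash equilibria by a semi--cooperative rule \cite{BS2}. We refer to \cite{Br} for a survey and to \cite{CP} for a game with bounded, costless controls. For fixed noise, equilibria exist in great generality \cite{XZ,Wa}, and they are explicit when the terminal cost takes two values \cite[Lemma 2.3]{Wa}. In our problem the variance of the noise is of order $1/N$. Apart from explicitly solvable cases, we know of no identification of the small noise limit in the elliptic regime.

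We identify this limit for a two--group version of the model of \cite{APZ}, with opinions on the real line, constant leader--follower interaction, and opposite monotone costs $g_1,g_2$ of the followers' final mean opinion. In the cases listed below the total control converges to the solution of a single control problem with terminal cost $g_1+g_2$, and the efforts that would cancel each other disappear.
\begin{itemize}
\item Theorem \ref{th:step} treats step costs with any finite number of jumps, smoothed under a convexity condition. If the groups share a fixed number of seats, every smooth strictly increasing approximation is allowed, at any rate.
\item Theorem \ref{th:generic} gives the same conclusion for a residual set of continuous, strictly increasing seats--votes curves. In both theorems the whole sequence converges.
\item Theorem \ref{th:smooth} treats every smooth pair with $g_1'>0>g_2'$ that is affine at infinity. For a residual set of small $C^\infty$ external fields vanishing to infinite order at the final time, the same limit is attained along a subsequence. For these fields no other limit of the whole sequence is possible. In particular, a classical solution of the formal mean--field game is not the limit.
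\end{itemize}
Thus a form of cooperation, of the general kind postulated in \cite{BS2}, emerges from non--cooperative play. Concentration of conflict in narrow regions is familiar from stationary models of races and tug--of--war \cite{HV,Ha1,Ha2}. Here the difficulty is to show that conflict does not spread out of such regions, although the limit system is unstable at every wavelength.

The proof uses the plane curve $x\mapsto(e^{V^1/2\e},e^{V^2/2\e})$, where $V^k$ are the values and $\e$ is the viscosity. These exponential coordinates also appear in \cite{Wa}. We show that the curve stays convex, so that it moves in one direction only. An exact identity then bounds the wasted effort in terms of the area swept by $(V^1,V^2)$.

Section \ref{s:model} introduces the game and its candidate limit. Section \ref{s:nash} describes the structure of the Nash system, and Section \ref{s:pers} contains the main estimate. Step costs and electoral games are treated in Section \ref{s:elect}, smooth costs in Section \ref{s:smooth}. Section \ref{s:ex} gives examples.

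\section{A microscopic game with two groups of leaders}\label{s:model}
\subsection{Microscopic modelling}
For $r\in[0,\bar T]$, the opinions $w_i\in\RR$ of $N_F$ followers and $v_h^k\in\RR$ of two groups of $N$ leaders evolve from deterministic initial data according to
\begin{equation}\label{micro}
\begin{split}
\dot w_i&=\frac1{N_F}\sum_{j}P(w_i,w_j)(w_j-w_i)+\sum_{k=1}^2(m_L^k-w_i),\\
dv_h^k&=\Big[\frac1N\sum_{p}S^k(v_h^k,v_p^k)(v_p^k-v_h^k)+U^0+U^1+U^2\Big]dr+\sigma\,dB_h^k .
\end{split}
\end{equation}
Here $m_F,m_L^k$ denote the mean opinions, $\sigma>0$, and the $B_h^k$ are independent Brownian motions. The kernels are symmetric, and $P(w,w_*)(w_*-w)$, $S^k(v,v_*)(v_*-v)$ are Lipschitz. The term $U^0$ is an external field, possibly zero, specified below. Group $k$ minimises
\begin{equation}\label{cost}
\EE\Big[\frac12\int_0^{\bar T}|U^k|^2dr+g_k(m_F(\bar T))\Big],
\end{equation}
where the cost has been divided by the price $\nu^k$ of the control. A strategy $U^k$ is any bounded, progressively measurable functional of all the trajectories. The controlled law is defined by Girsanov's theorem.

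\subsection{Reduction to the Nash system}
Set
\[
\kappa(r)=1-e^{-2(\bar T-r)},\qquad X=(1-\kappa)m_F+\kappa\,\frac{m_L^1+m_L^2}2,\qquad t=\int_r^{\bar T}\kappa^2,\qquad \e=\e_N=\frac{\sigma^2}{4N}.
\]
The \emph{forecast} $X$ equals $m_F$ at the final time. The variable $t$ is an effective time to go, which decreases from a value $T$ to $0$. We take $U^0=\kappa\beta(t,X)$, where the \emph{field} $\beta$ is smooth on $[0,\infty)\times\RR$ and bounded with all its derivatives, and we write $U^k=\kappa u^k$. By the symmetry of the kernels,
\begin{equation}\label{forecast}
dX=\kappa^2(\beta+u^1+u^2)\,dr+\kappa\sqrt{2\e}\,dB,\qquad \int_0^{\bar T}|U^k|^2dr=\int_0^T|u^k|^2dt,
\end{equation}
with $B=(2N)^{-1/2}\sum B_h^k$. The corresponding Nash system is
\begin{equation}\label{nash}
V^k_t=\e V^k_{xx}+(\beta-V^1_x-V^2_x)V^k_x+\tfrac12(V^k_x)^2,\qquad V^k(0,\cdot)=g_k .
\end{equation}
Throughout the paper
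\begin{gather*}
W=V^1+V^2,\quad G=g_1+g_2,\quad a=V^1_x,\quad b=-V^2_x,\quad s=a-b,\\
J=\e(a_xb-ab_x)+\tfrac12ab(a+b),
\end{gather*}
and $\e\le1$.

\begin{definition}
A smooth pair $g=(g_1,g_2)$ is \emph{$\e$--admissible with constant $L$} if its derivatives of every order $\ge1$ are bounded,
\[
|g_k(0)|\le L,\qquad |g_k(x)-g_k(y)|\le L(1+|x-y|),
\]
and $a=g_1'$, $b=-g_2'$ satisfy $a>0$, $b>0$, $J\ge0$.
\end{definition}

The condition $J\ge0$ says that the curve $(e^{g_1/2\e},e^{g_2/2\e})$ is convex. It holds for small $\e$ if $g$ is fixed and $a,b$ are bounded away from zero. It holds for \emph{every} $\e$ in an \emph{electoral game}
\begin{equation}\label{elect}
g_1=\Sigma/\nu^1,\qquad g_2=(1-\Sigma)/\nu^2,
\end{equation}
where the increasing function $\Sigma:\RR\to[0,1]$ is the share of seats won by the second group. Indeed $a/b$ is then constant.

\begin{proposition}\label{p:eq}
For admissible costs the game has exactly one Nash equilibrium, up to null sets. It is $u^1=-a(t,X)$, $u^2=b(t,X)$, where $V$ is the solution of \eqref{nash} given by Proposition \ref{p:apriori}. The equilibrium costs are $V^k(T,x)$, where $x$ is the initial forecast.
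\end{proposition}
\begin{proof}
It\^o's formula shows that these feedbacks form an equilibrium with the stated costs. Conversely, let $\mathcal Y^k$ be the costs to go in any equilibrium. Under the law with $U^1=U^2=0$, martingale representation gives
\[
-d\mathcal Y^k=\big[\tfrac12|U^k|^2+(U^1+U^2)\zeta^k\big]dr-\sqrt{2\e}\,\zeta^kdB-d\mathcal M^k,
\]
with $\mathcal M^k$ a martingale orthogonal to $B$. A deviation to $\tilde U$ changes the cost of group $k$ by the expectation, under the new law, of $\frac12\int[(\tilde U+\zeta^k)^2-(U^k+\zeta^k)^2]dr$. Take $\tilde U=-\zeta^k$ where $|\zeta^k|\le n$ and $\tilde U=U^k$ elsewhere. It follows that $\zeta^k=-U^k$, so $\zeta$ is bounded. Any two equilibria therefore solve the same backward equation with a generator truncated to be Lipschitz, and they coincide by \cite{PP}.
\end{proof}

\subsection{The waste--free outcome}
By a \emph{limit cost} we mean a pair $g$ of at most linear growth, with $g_1$ nondecreasing and $g_2$ nonincreasing, which is either continuous or a step function with finitely many jumps. At a jump, $G$ is given the smaller of its one--sided limits. Consider the control problem
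\begin{equation}\label{ocp}
W^*(x)=\min\Big\{\frac12\int_0^T|u|^2dt+G(\gamma(0)):\ -\dot\gamma=\beta(t,\gamma)+u,\ \gamma(T)=x\Big\}.
\end{equation}
This is the least total cost of the noiseless game when each group may push only towards its own side, that is, when $u^1\le0\le u^2$.

Let $\Ac(x,y)$ be the least value of $\frac12\int|u|^2$ with $\gamma(0)=y$, and let $z=z(x)$ be the endpoint for $u=0$. The function $\Ac$ is continuous, locally semiconcave, and grows quadratically in $|x-y|$. Multiplying a control by a factor in $[0,1]$ shows that $\Ac(x,y)$ decreases strictly as $y$ moves towards $z$.

Call $x$ \emph{regular} if \eqref{ocp} has a single minimiser $u^*$ and $g$ is continuous at $z(x)$. All but countably many points are regular. Indeed $W^*$ is locally semiconcave, and a minimiser is determined by the supergradient $-u(T)$ of $W^*$ through the Euler--Lagrange equation $\dot u=\beta_xu$. This equation also shows that $u^*$ does not change sign.

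Let $y_*$ be the optimal endpoint for a regular $x$. If $g$ jumps at $y_*$, then $y_*\ne z$, so $G$ also jumps there. In this case $g(y_*)$ denotes the limit from the side on which $G$ is smaller. We set
\[
u^1_*=\min(u^*,0),\qquad u^2_*=\max(u^*,0),\qquad V^k_*(x)=g_k(y_*)+\frac12\int_0^T|u^k_*|^2dt .
\]

We shall consider sequences of games with $\e_n\to0$. We write $\beta_n\to\beta$ for uniform convergence with bounded $C^1$ norms. We write $g^n\to g$ if $g$ is a limit cost, the $g^n$ are $\e_n$--admissible with a common constant, and
\begin{equation}\label{M1}
\operatorname{dist}\big(g^n(y_n),[g(y-),g(y+)]\big)\to0\quad\text{whenever }y_n\to y,
\end{equation}
where the bracket is a segment in $\RR^2$. In electoral games \eqref{M1} follows from $\Sigma_n\to\Sigma$ almost everywhere.

\begin{definition}
The equilibria are \emph{asymptotically waste--free} if, for every regular $x$ and all initial forecasts $x_n\to x$,
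\begin{equation}\label{wf}
\EE\int_0^T|u^k_n-u^k_*|^2dt\to0,\qquad V^{k,n}(T,x_n)\to V^k_*(x),\qquad k=1,2.
\end{equation}
\end{definition}

\begin{rmk}
Property \eqref{wf} determines the kinetic limit. Let $\gamma^*$ be the optimal path and $U=\kappa\,(\beta(t,\gamma^*)+u^*)$. By Gronwall's lemma, \eqref{micro} is asymptotic to the same system with $U^0+U^1+U^2$ replaced by the deterministic function $U$. Suppose that $N_F\to\infty$ and that the initial empirical measures converge in the quadratic Wasserstein distance. The classical mean--field limit \cite{Sz} then gives convergence to
\[
\partial_rf+\partial_w\Big(\big(\mathcal P[f]+\textstyle\sum_k(m_L^k-w)\big)f\Big)=0,\qquad
\partial_rf^k+\partial_v\big((\mathcal S^k[f^k]+U)f^k\big)=\frac{\sigma^2}2\partial_v^2f^k,
\]
where $\mathcal P[f]=\int P(w,w_*)(w_*-w)f(dw_*)$ and $\mathcal S^k$ is defined likewise.
\end{rmk}

\section{The structure of the Nash system}\label{s:nash}
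\subsection{Identities and a priori bounds}
Let $\LL=\partial_t-\e\partial_x^2-\beta\partial_x$ and $Z=e^{-W/2\e}$. System \eqref{nash} reads
\begin{equation}\label{LV}
\LL V^1=ab-\tfrac12a^2,\qquad \LL V^2=ab-\tfrac12b^2 .
\end{equation}
Direct substitution gives $J=bV^1_t+aV^2_t$ and
\begin{align}
\LL f+sf_x&=0&&\text{for }f=e^{V^1/2\e},\ e^{V^2/2\e},\label{mart}\\
\LL f+\frac{ab}{2\e}f&=0&&\text{for }f=Z,\ e^{-V^1/2\e},\ e^{-V^2/2\e}.\label{schr}
\end{align}
Both estimates of Section \ref{s:pers} come from the next identity.

\begin{lemma}\label{l:id}
For $\ell\in[-\infty,\infty)$ let $p=e^{(\ell-V^2)/2\e}$ and
\[
q_\ell=Z\big[(1-p)V^1_x-V^2_x\big],\qquad j_\ell=Z\big[(1-p)V^1_t-V^2_t\big].
\]
Then
\begin{equation}\label{kill}
j_\ell=\e\partial_xq_\ell+\beta q_\ell,\qquad \partial_tq_\ell-\partial_xj_\ell=-\frac1\e Z(1-p)J .
\end{equation}
In particular $q=q_{-\infty}=Z(a+b)$ satisfies
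\begin{equation}\label{Lq}
\LL q=\beta_xq-ZJ/\e .
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{LV}, $Z_x=-sZ/2\e$ and $p_x=bp/2\e$. Both $j_\ell-\beta q_\ell$ and $\e\partial_xq_\ell$ are found to equal
\[
Z\big[\e(1-p)a_x+\e b_x-\tfrac12(a^2-b^2)+p(\tfrac12a^2-ab)\big].
\]
Next, $q_\ell\,dx+j_\ell\,dt=F_1dV^1+F_2dV^2$ with $F_1=Z(1-p)$ and $F_2=-Z$. Hence $\partial_tq_\ell-\partial_xj_\ell=(\partial_{V^2}F_1-\partial_{V^1}F_2)J$, and the bracket equals $-Z(1-p)/\e$.
\end{proof}

\begin{proposition}\label{p:apriori}
For admissible $g$, system \eqref{nash} has a unique smooth solution on $[0,T]\times\RR$ with bounded derivatives. It has the following properties, with constants depending on $L,T,\|\beta\|_\infty$ but not on $\e$.
\begin{enumerate}
\item[(a)] $a>0$, $b>0$, $J\ge0$ and $|V^k(t,x)-g_k(x)|\le C$. Thus $V(t,\cdot)$ is admissible with a uniform constant.
\item[(b)] For every $K$ and every interval $E$,
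\[
\int_0^T\!\!\int_{-K}^KJ\,\mathbf 1_{\{V^2\in E\}}\,dx\,dt\le C_K\min(|E|,1).
\]
\item[(c)] Let $g^n\to g$, $\beta_n\to\beta$, $t_n\to0$ and $y_n\to y$. Then $\liminf W^n(t_n,y_n)\ge G(y)$. If $g$ is continuous at $y$, then $V^n(t_n,y_n)\to g(y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The system is semilinear, so a unique local solution exists and continues as long as $V_x$ stays bounded. By \eqref{mart}, $A_1=ae^{V^1/2\e}$ and $A_2=be^{V^2/2\e}$ solve the same linear equation
\[
A_t=\e A_{xx}+((\beta-s)A)_x .
\]
They grow at most exponentially, so they remain positive. As in \cite{KM}, the determinant $A_1(t,y)A_2(t,x)-A_1(t,x)A_2(t,y)$ solves a linear parabolic equation in $\{x<y\}$ and vanishes on the diagonal. It is nonnegative initially, hence at all times. This means that $(A_1/A_2)_x\ge0$, which is $J\ge0$.

By \eqref{LV} and $a,b>0$, each of the functions
\[
f=\pm(V^1-V^2),\qquad f=\pm(V^1-2V^2),\qquad f=-W
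\]
satisfies $\LL f\le f_x^2$. If $f(0,\cdot)\le\phi$ with $\phi',\phi''$ bounded, comparison gives $f\le\phi+C_\phi t$, with $C_\phi$ independent of $\e$. Taking $\phi(x)=c_1+c_2\sqrt{1+(x-y)^2}$ with suitable constants proves the bound in (a), and also (c).

By \eqref{Lq}, $\LL q\le\beta_xq$. The growth condition on $g$ then gives $q(t,x)\le C'Z(0,x)$, and (a) gives $Z(0,x)\le C'Z(t,x)$, where $C'$ depends on $\e,g,T,\|\beta\|_{C^1}$. Thus $a+b$ is bounded and the solution is global.

By \eqref{mart}, the limits of $V^2(t,\cdot)$ at $\pm\infty$ do not depend on $t$. Every $\ell$ in the range of $g_2$ therefore defines a smooth level curve $\chi_\ell$, with $V^2(t,\chi_\ell(t))=\ell$. Along it
\[
\frac d{dt}V^1(t,\chi_\ell(t))=J/b\ge0 .
\]
Change variables from $x$ to $\ell$ in (b). For each $\ell$, the time integral is at most the oscillation of $V^1$ on the rectangle. Now (b) follows from (a).
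\end{proof}

\subsection{A criterion for convergence}
Write $\|f\|_*=\int|f|e^{-|x|}dx$. The next lemma reduces \eqref{wf} to an upper bound on the total cost.

\begin{lemma}\label{l:crit}
Let $g^n\to g$ and $\beta_n\to\beta$.
\begin{enumerate}
\item[(a)] If $x_n\to x$, then $\liminf W^n(T,x_n)\ge W^*(x)$.
\item[(b)] If moreover $x$ is regular and $\limsup W^n(T,x_n)\le W^*(x)$, then \eqref{wf} holds for this sequence $x_n$.
\item[(c)] If such a sequence exists for each $x$ in a dense set of regular points, the equilibria are asymptotically waste--free. This happens if and only if $\|W^n(T,\cdot)-W^*\|_*\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Realise all the equilibrium forecasts with one Brownian motion. Let $y_n$ be their final values and $u_n=b-a$ the total controls. Since $\frac12(a^2+b^2)=\frac12u_n^2+ab$,
\begin{equation}\label{waste}
W^n(T,x_n)=\EE\,\Xi_n+\EE\int_0^Tab\,dt,\qquad \Xi_n=\tfrac12\|u_n\|_{L^2}^2+G^n(y_n).
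\end{equation}
By Gronwall's lemma, $y_n$ differs almost surely by $o(1)$ from the endpoint of the path in \eqref{ocp} with control $u_n$. Moreover $\Xi_n\ge\frac14\|u_n\|^2_{L^2}-\Theta$ for a fixed integrable random variable $\Theta$.

The endpoint is continuous under weak convergence of controls. Weak compactness and \eqref{M1} therefore give $\liminf\Xi_n\ge W^*(x)$ almost surely, and (a) follows. Suppose that $x$ is regular and that $\Xi_n\to W^*(x)$ along a subsequence at some sample point. Each of the two terms of $\Xi_n$ must then converge to its optimal value. So $u_n\to u^*$ strongly and, by \eqref{M1}, $g^n(y_n)\to g(y_*)$.

Under the hypothesis of (b), $\Xi_n\to W^*(x)$ in $L^1$ and $\EE\int ab\to0$. Hence the two convergences just described hold in probability, and $\|u_n\|^2_{L^2}$ is uniformly integrable. Finally $u^1_n$ and $u^2_n$ differ from $\min(u_n,0)$ and $\max(u_n,0)$ by $\min(a,b)\le\sqrt{ab}$. This proves (b).

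The same compactness argument shows that $V_*$ is continuous on the set of regular points. As each $V^{k,n}(T,\cdot)$ is monotone, the convergence of the values extends from a dense set to every regular $x$ and every $x_n\to x$. Then (b) applies. For the last assertion, note that $W^n(T,\cdot)-W^*$ is uniformly bounded and that $W^*$ is continuous.
\end{proof}

\section{Persistence of waste--free states}\label{s:pers}
We show that $W$ is asymptotically optimal whenever one of the two costs is almost constant near the optimal endpoint. No smallness is needed elsewhere.

\subsection{Confinement of the value of the idle group}
\begin{lemma}\label{l:conf}
Let $g$ be admissible, $y_-<y_+$ and $\ell_\pm=g_2(y_\pm)$. Let $\Upsilon\ge0$ solve $\LL\Upsilon=0$ with
\[
\Upsilon(0,y)=\begin{cases}\int_y^{y_-}e^{-G/2\e}(g_1'-g_2')\,dy',&y\le y_-,\\ 0,&y_-\le y\le y_+,\\ e^{-G(y)/2\e}\big(1-e^{(g_2(y)-\ell_+)/2\e}\big),&y\ge y_+.\end{cases}
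\]
Then $Z\le2\Upsilon/\e$ at every point where $V^2\notin[\ell_+-2\e,\ell_-+2\e]$.
\end{lemma}
\begin{proof}
The function $Z(1-e^{(V^2-\ell_+)/2\e})$ solves \eqref{schr}, and $\Upsilon$ is a supersolution of that equation with larger initial data. This gives the claim where $V^2\le\ell_+-2\e$.

For the other side take $\ell=\ell_-$ and $\chi=\chi_\ell$. In the region $x\le\chi(t)$, where $p\le1$, define
\[
\Psi(t,x)=\int_x^{\chi(t)}q_\ell\,dx' .
\]
On the level curve $p=1$, so $j_\ell+q_\ell\dot\chi=-Z(V^2_t+V^2_x\dot\chi)=0$ there. Hence \eqref{kill} gives
\[
\LL\Psi=-\frac1\e\int_x^{\chi(t)}Z(1-p)J\,dx'\le0 .
\]
Also $\Psi=0$ on the curve and $\Psi\le\Upsilon$ at $t=0$. Both functions grow at most exponentially, so $\Psi\le\Upsilon$. On the other hand
\[
-2\e\,\partial_x[Z(1-p)]=Z[(1-p)a+(2p-1)b]\le q_\ell ,
\]
whence $2\e Z(1-p)\le\Psi\le\Upsilon$. Where $V^2\ge\ell_-+2\e$ we have $1-p\ge\frac12$.
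\end{proof}

\subsection{Wasted effort and swept area}
\begin{lemma}\label{l:av}
Let $g$ be admissible, $\lambda,R\in(0,1]$, and let $Y\ge0$ solve $\LL Y=0$. Let $\gamma$ be a $C^1$ path and $\mathcal K=\{(t,x):0\le t\le T,\ |x-\gamma(t)|\le R\}$. There is $x'$ with $|x'-\gamma(T)|\le R$ such that
\begin{align*}
\min\{W,-2\e\log Y\}(T,x')\le{}&\sup_{|y-\gamma(0)|\le R}G(y)+\frac12\int_0^T|\dot\gamma+\beta(t,\gamma)|^2dt+CR\\
&+C_R\Big(\lambda+\e\log\frac2\lambda+\iint_{\mathcal K}\frac{ZJ}{\lambda Z+Y}\Big).
\end{align*}
The constant $C$ depends only on bounds for $L,T,\|\beta\|_{C^1},\|\gamma\|_{C^1}$, and $C_R$ also depends on $R$.
\end{lemma}
\begin{proof}
Let $Q=q+\lambda Z+Y$ and $M=-2\e\log Q$. By \eqref{schr} and \eqref{Lq},
\begin{equation}\label{key}
\LL M+\frac12M_x^2=\frac{Z(2J+\lambda ab)-2\e\beta_xq}{Q}\le H:=\frac{2ZJ}{\lambda Z+Y}+\lambda b+C\e .
\end{equation}
Let $\pi_0$ be a probability density on $[-1,1]$ which is the square of a smooth bump function, and put $\pi(t,x)=R^{-1}\pi_0((x-\gamma(t))/R)$. Integrating by parts and completing the square,
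\begin{align*}
\frac d{dt}\int\pi M&\le\int\pi\Big[\Big(\dot\gamma+\beta-\e\frac{\pi_x}\pi\Big)M_x-\frac12M_x^2+H\Big]\\
&\le\frac12|\dot\gamma+\beta(t,\gamma)|^2+CR+C_R\,\e+\int\pi H .
\end{align*}
We have $\iint_{\mathcal K}b\le C$ by Proposition \ref{p:apriori}(a), and $M(0,\cdot)\le G+2\e\log(1/\lambda)$. At time $T$, the bound $Q\le2(1+a+b)\max(Z,Y)$ gives
\[
\min\{W,-2\e\log Y\}\le M+2\e\log\big(2(1+a+b)\big).
\]
The $\pi$--average of the last term is at most $C_R\,\e$, because $\int\pi(a+b)\le C_R$. So the claimed inequality holds on average, and hence at some point.
\end{proof}

\begin{proposition}\label{p:pers}
Let $\e_n\to0$, $\beta_n\to\beta$, $T_n\to T$, and let $g^n$ be $\e_n$--admissible with a common constant. Fix $x,\Lambda\in\RR$ and bounded sequences $y^n_-<y^n_+$. Assume that
\begin{enumerate}
\item[(i)] for each $\eta>0$ there is an interval of positive length on which $G^n+\Ac(x,\cdot)\le\Lambda+\eta$ for all large $n$;
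\item[(ii)] $\liminf_n\ \inf\{G^n(y)+\Ac(x,y):y\notin(y^n_-,y^n_+)\}>\Lambda$;
\item[(iii)] either $y^n_-\le z(x)$ and $g^n_2(y^n_-)-g^n_2(y^n_+)\to0$, or $y^n_+\ge z(x)$ and $g^n_1(y^n_+)-g^n_1(y^n_-)\to0$.
\end{enumerate}
Then $\limsup W^n(T_n,x_n)\le\Lambda$ for some sequence $x_n\to x$.
\end{proposition}
\begin{proof}
Reflecting $x$ and exchanging the groups preserves admissibility, so we may assume the first alternative in (iii). Take $\Upsilon_n$ from Lemma \ref{l:conf} and put
\[
\omega_n=g^n_2(y^n_-)-g^n_2(y^n_+)+4\e_n,\qquad\lambda_n=\sqrt{\omega_n},\qquad Y_n=\frac{2\Upsilon_n}{\e_n\omega_n}.
\]
Then $Z\le\omega_nY_n$ unless $V^2$ lies in a given interval of length $\omega_n$. By Proposition \ref{p:apriori}(b), on every bounded set
\[
\iint\frac{ZJ}{\lambda_nZ+Y_n}\le C\Big(\frac{\omega_n}{\lambda_n}+\omega_n\Big)\to0 .
\]
Also $\e_n\log(2/\lambda_n)\to0$. Apply Lemma \ref{l:av} to a nearly optimal path from $x$ to an interior point of the interval in (i). Let $n\to\infty$, then $R\to0$, then $\eta\to0$. A diagonal choice gives $x_n\to x$ with
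\begin{equation}\label{minb}
\limsup\ \min\{W^n,-2\e_n\log Y_n\}(T_n,x_n)\le\Lambda .
\end{equation}

It remains to exclude the second entry of the minimum. We have $\Upsilon_n(T_n,x_n)=\EE\,\Upsilon_n(0,X_n)$, where $X_n$ is the final value of the uncontrolled forecast started at $x_n$. Moreover
\[
\Upsilon_n(0,y)\le C(1+|y|)\,e^{-\tilde G^n(y)/2\e_n},
\]
where $\tilde G^n(y)$ equals $\inf_{[y,y^n_-]}G^n$ for $y\le y^n_-$, equals $G^n(y)$ for $y\ge y^n_+$, and is $+\infty$ in between. The Freidlin--Wentzell upper bound \cite{FW} states that
\[
\limsup2\e_n\log\mathbb P(X_n\in E)\le-\inf_E\Ac(x,\cdot)\qquad\text{for closed }E .
\]
Cut a large interval into small pieces and use Gaussian tails outside it. Since $\e_n\log(\e_n\omega_n)\to0$, we obtain
\[
\liminf\big(-2\e_n\log Y_n(T_n,x_n)\big)\ge\liminf\ \inf_y\{\tilde G^n(y)+\Ac(x,y)\}.
\]
If $y\le y'\le y^n_-\le z$, then $\Ac(x,y)\ge\Ac(x,y')$. The right-hand side therefore exceeds $\Lambda$ by (ii), and \eqref{minb} gives the result.
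\end{proof}

\section{Step costs and electoral games}\label{s:elect}
In this section $\beta$ is any fixed field, for instance $\beta=0$.

\subsection{Finitely many outcomes}
\begin{theorem}\label{th:step}
Let $g_1$ be nondecreasing and $g_2$ nonincreasing, both with finitely many values. Let $\e_n\to0$, and let $g^n$ be $\e_n$--admissible costs with a common constant which satisfy \eqref{M1}. Then the equilibria are asymptotically waste--free.

In particular this holds, as $N\to\infty$, for the electoral game \eqref{elect} with any $\nu^1,\nu^2>0$, any nondecreasing step function $\Sigma$, and any smooth $\Sigma_N:\RR\to[0,1]$ with bounded derivatives such that $\Sigma_N'>0$ and $\Sigma_N\to\Sigma$ almost everywhere.
\end{theorem}
\begin{proof}
Fix a regular $x$. By Lemma \ref{l:crit} it suffices to find $x_n\to x$ with $\limsup W^n(T,x_n)\le\Lambda:=W^*(x)$.

If $y_*=z$, then $g$ is constant near $y_*$, and Proposition \ref{p:pers} applies with fixed points $y_-<y_*<y_+$ close to $y_*$. Otherwise we may assume by symmetry that $y_*<z$. Then $G$ has an upward jump $\Delta>0$ at $y_*$, since otherwise moving the endpoint towards $z$ would lower the cost. Normalise $y_*=0$ and $g(0-)=0$. Both costs may vary inside the smoothed jump, so we let the system evolve for a short time before using Proposition \ref{p:pers}.

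\emph{Step 1: a time scale on which little area is swept.} Let $m=m_n\to\infty$ be integers growing so slowly that $g^n(\pm m^{-m})\to g(0\pm)$. By Proposition \ref{p:apriori}(b), there is $t_n\in\{m^{-1},\dots,m^{-m}\}$ with
\begin{equation}\label{pigeon}
\int_{t_n/m}^{t_n}\int_{-1}^1J^n\,dx\,dt\le C/m .
\end{equation}
The function $\hat V^n(t,y)=V^n(t_nt,\sqrt{t_n}\,y)$ solves \eqref{nash} with the same $\e_n$ and with a field tending to zero. The measure $J\,dx\,dt$ is invariant under this scaling. The rescaled data converge, in the sense of \eqref{M1}, to the single step with values $g(0\pm)$. For this step and horizon $1$, the value \eqref{ocp} at $y>0$ is $\min(y^2/2,\Delta)$. The point $\sqrt\Delta$ is regular, with $V_*=(\Delta/2,0)$.

\emph{Step 2: the rescaled game.} Apply Lemma \ref{l:av} to $\hat V^n$ on the time interval $[1/m,1]$, with $Y=0$, $\lambda=m^{-1/2}+\e_n$, and the straight path from $-2R$ to $\sqrt\Delta$. By Proposition \ref{p:apriori}(c), $\hat W^n(1/m,\cdot)\to0$ uniformly on $[-3R,-R]$. By \eqref{pigeon}, the double integral tends to zero. Letting $R\to0$ slowly, we find $\hat y_n\to\sqrt\Delta$ with $\limsup\hat W^n(1,\hat y_n)\le\Delta/2$. Put $y^n_+=\sqrt{t_n}\,\hat y_n$. Lemma \ref{l:crit}(b) gives
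\begin{equation}\label{flat}
V^{2,n}(t_n,y^n_+)\to0 .
\end{equation}
We also claim that
\begin{equation}\label{gap}
\liminf W^n(t_n,y_n)\ge\Delta/2\qquad\text{whenever }y^n_+\le y_n\to0 .
\end{equation}
Along subsequences on which $y_n/\sqrt{t_n}$ converges, this is Lemma \ref{l:crit}(a) for $\hat V^n$. If $y_n/\sqrt{t_n}\to\infty$, recentre $\hat V^n$ at this point. The data then tend to the constant $g(0+)$, and the same lemma gives the lower bound $\Delta$.

\emph{Step 3: restart at time $t_n$.} Apply Proposition \ref{p:pers} to the admissible data $V^n(t_n,\cdot)$, with horizon $T-t_n$, the points $y^n_+$ above, and a fixed $y_-<0$ close to $0$. Proposition \ref{p:apriori}(c) gives (i), on intervals just to the left of $0$. Together with \eqref{flat} it gives (iii). To check (ii), let $y_n\notin(y_-,y^n_+)$ converge to $y$. If $y\ne0$, use Proposition \ref{p:apriori}(c) and the uniqueness of the minimiser. If $y=0$, use \eqref{gap}. Unbounded sequences are excluded by the growth of $\Ac$.
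\end{proof}

\subsection{Generic seats--votes curves}
Let $\mathfrak S$ be the compact metric space of nondecreasing functions $\RR\to[0,1]$, with the topology of $L^1_{\rm loc}$. Let $\mathfrak S^\infty$ be the dense subset of smooth functions with bounded derivatives and $\Sigma'>0$.

\begin{theorem}\label{th:generic}
Fix $\nu^1,\nu^2,T$ and $\beta$. There is a dense $G_\delta$ subset of $\mathfrak S$, consisting of continuous strictly increasing functions, with the following property. If $\Sigma$ belongs to it and $\Sigma_N\in\mathfrak S^\infty$ tends to $\Sigma$, at any rate, then the equilibria of the electoral games are asymptotically waste--free as $N\to\infty$.
\end{theorem}
\begin{proof}
Define
\[
\mathcal E(\Sigma)=\limsup_{\mathfrak S^\infty\ni\tilde\Sigma\to\Sigma,\ \e\to0}\big\|W^\e[\tilde\Sigma](T,\cdot)-W^*[\tilde\Sigma]\big\|_* .
\]
This function is upper semicontinuous by construction. Since $\Ac$ is continuous and coercive, $\Sigma\mapsto W^*[\Sigma]$ is continuous for $\|\cdot\|_*$. Theorem \ref{th:step} imposes no relation between $\tilde\Sigma$ and $\e$, so $\mathcal E$ vanishes on all step functions. Hence $\{\mathcal E=0\}$ is a dense $G_\delta$. Intersect it with the dense $G_\delta$ of continuous strictly increasing functions and apply Lemma \ref{l:crit}(c).
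\end{proof}

\section{Games with smooth costs}\label{s:smooth}
Now $g$ is a fixed smooth pair with $g_1'>0>g_2'$ and with $g''$ of compact support. It is admissible for small $\e$. Let $\mathcal B$ be the Fr\'echet space of fields that vanish to infinite order at $t=0$, with the topology of uniform convergence of all derivatives.

\begin{theorem}\label{th:smooth}
For every such $g$ and every $T>0$ there are $c_0>0$ and a dense $G_\delta$ subset of
\[
\mathcal B_0=\{\beta\in\mathcal B:\|\beta\|_{C^2}<c_0\}
\]
with the following property. For each $\beta$ in this subset, the equilibria with costs $g$ are asymptotically waste--free along some sequence $N_j\to\infty$.
\end{theorem}

Neither cost is flat anywhere. We shall use the ellipticity of the first order system to create flat pieces in a short time, by a perturbation of the field that is small in $C^\infty$.

\subsection{Approximate solutions and fields}\label{s:defect}
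Let $\Phi=(\Phi^1,\Phi^2)$ be smooth on $[0,\tau]\times\RR$ and let $\e\ge0$. Define $a,b,s,J$ from $\Phi$ as before, and suppose that $J>0$. Then the equations
\[
\Phi^k_t=\alpha\big[\e\Phi^k_{xx}-s\Phi^k_x+\tfrac12(\Phi^k_x)^2\big]+c\,\Phi^k_x,\qquad k=1,2,
\]
determine $\alpha(t,x)$ and $c(t,x)$, because their determinant is $-J$. We call $(\alpha-1,c)$ the \emph{defect} of $\Phi$. It vanishes where $\Phi$ solves \eqref{nash} with $\beta=0$.

Suppose that the defect is small and compactly supported, and set $\xi(t,x)=\int_0^x\alpha^{-1/2}dx'$. By the chain rule, the function $V$ defined by $V(t,\xi(t,x))=\Phi(t,x)$ solves \eqref{nash} exactly, with the field
\begin{equation}\label{field}
\beta(t,\xi)=c\,\alpha^{-1/2}-\e(\sqrt\alpha)_x-\xi_t .
\end{equation}
We extend this field to $t>\tau$ by Seeley's continuous linear extension operator \cite{Se}. After rescaling, its $C^k$ norms are bounded by powers of $1/\tau$.

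The resulting field depends continuously on $\e$ and on the defect, for defects with a common compact support. It lies in $\mathcal B$ if the defect vanishes to infinite order at $t=0$. It is $O(\tau^\infty)$ if the defect is. Here $O(\tau^\infty)$ means smaller than every power of $\tau$ in every $C^k$ norm. On an interval where the defect vanishes, $\xi$ is a translation.

\subsection{Formation of an interval without conflict}
For $\e=0$ and $\beta=0$, put $\rho=ab$. Then \eqref{nash} gives $W_t+\frac12W_x^2=\rho$ and
\begin{equation}\label{sw}
s_t+ss_x=\rho_x,\qquad\rho_t+(\rho s)_x=0 .
\end{equation}
Conversely, let $(s,\rho)$ solve \eqref{sw} with $\rho>0$ on a simply connected set. Then $d=\sqrt{s^2+4\rho}$ satisfies $d_t+(sd/2)_x=0$. We recover a solution of \eqref{nash} with $a,b>0$, up to constants, from
\[
(W_t,W_x)=(\rho-\tfrac12s^2,\ s),\qquad\big((V^1-V^2)_t,(V^1-V^2)_x\big)=(-\tfrac12sd,\ d).
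\]
System \eqref{sw} describes a gas with negative pressure. Its linearisation by the hodograph transform is classical, see \cite{TZ}.

\begin{lemma}\label{l:finger}
Let $\Phi$ be a smooth solution of \eqref{nash} with $\e=0$, $\beta=0$ and $a,b>0$, defined near $(\tau,y)$ in $\{t\le\tau\}$. Assume $s_x(\tau,y)>0$. On an arbitrarily small half--disc centred at $(\tau,y)$ there are smooth solutions $\Phi^{h,\theta}$ with $a,b>0$, defined for small $h,\theta>0$, such that:
\begin{enumerate}
\item[(a)] as $h\to0$, uniformly in $\theta$, the difference $\Phi^{h,\theta}-\Phi$ tends to zero uniformly, and it is $O(h)$ in every $C^k$ on compact sets avoiding the centre;
\item[(b)] $s(\tau,\cdot)$ is increasing;
\item[(c)] $ab=\theta$ on an interval of $\{t=\tau\}$ whose length is at least $c_h>0$, independently of $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{sw}, $s_t\rho_x-s_x\rho_t=\rho_x^2+\rho s_x^2>0$, so we may take $(s,\rho)$ as independent variables. The system becomes
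\begin{equation}\label{hodo}
x_s=st_s-\rho t_\rho,\qquad x_\rho=st_\rho+t_s ,
\end{equation}
with compatibility condition
\begin{equation}\label{lin}
t_{ss}+\rho t_{\rho\rho}+2t_\rho=0
\end{equation}
and Jacobian $t_s^2+\rho t_\rho^2$. Let $(s_0,\rho_0)$ be the image of $(\tau,y)$. Near this point $t_\rho<0$, the line $t=\tau$ becomes a graph $\rho=\varphi(s)$, and $\{t<\tau\}$ lies above the graph. Fix a small smooth Jordan domain $\mathcal O$ above the graph, whose boundary contains an arc of it around $(s_0,\rho_0)$.

Enlarge $\mathcal O$ to $\tilde{\mathcal O}$ by replacing $\varphi$ with a smooth function $\tilde\varphi$ such that
\[
\theta\le\tilde\varphi\le\varphi,\qquad\tilde\varphi=\varphi\ \text{ for }|s-s_0|\ge h,\qquad\tilde\varphi=\theta\ \text{ for }|s-s_0|\le h/2 .
\]
Let $\tilde t$ solve \eqref{lin} in $\tilde{\mathcal O}$, with $\tilde t=\tau$ on the new graph and $\tilde t=t$ on the rest of the boundary. Define $\tilde x$ by \eqref{hodo}, equal to $x$ at a fixed point of $\mathcal O$.

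By the maximum principle, $\min t\le\tilde t\le\tau$, and hence $\tilde t\le t$ in $\mathcal O$. The bounded solution $t-\tilde t$ vanishes on $\partial\mathcal O$ except on an arc of length $O(h)$. So $(\tilde t,\tilde x)-(t,x)=O(h)$, with all derivatives and uniformly in $\theta$, on compact subsets of $\overline{\mathcal O}\setminus\{(s_0,\rho_0)\}$.

We have $\tilde t_\rho<0$ on the graph by Hopf's lemma, and on the rest of the boundary by this convergence. The function $f=\tilde t_\rho$ solves $f_{ss}+\rho f_{\rho\rho}+3f_\rho=0$, so it is negative everywhere. Thus $(\tilde t,\tilde x)$ has positive Jacobian. Along the graph
\[
\frac{d\tilde x}{ds}=-\frac{\tilde t_s^2+\rho\tilde t_\rho^2}{\tilde t_\rho}>0 .
\]
Away from $(s_0,\rho_0)$ the boundary map is $C^1$ close to the original one. It is therefore injective on the whole boundary, and by degree theory $(\tilde t,\tilde x)$ is a diffeomorphism onto a domain containing a fixed half--disc. Its inverse is a uniformly bounded solution of \eqref{sw}. Integrating it gives $\Phi^{h,\theta}$ with properties (a) and (b).

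For (c), fix $\rho_1$ slightly larger than $\rho_0$ and consider the rectangle $|s-s_0|\le h/2$, $\theta\le\rho\le\rho_1$. On its upper side $\tau-\tilde t\ge\tau-t\ge c_1>0$. With $\mu=\pi^2/2h^2$, the function
\[
c_1e^{\mu(\rho-\rho_1)}\Big(1-\frac\theta\rho\Big)\cos\frac{\pi(s-s_0)}h
\]
is a subsolution of \eqref{lin}. Indeed $f=e^{\mu\rho}(1-\theta/\rho)$ satisfies $\rho f''+2f'\ge2\mu f$. The subsolution vanishes on the other three sides, so it lies below $\tau-\tilde t$. Comparing normal derivatives on the lower side, we get
\[
\tilde x_s=-\theta\,\tilde t_\rho\ge c_1e^{-\mu\rho_1}\cos\frac{\pi(s-s_0)}h .
\]
Integration in $s$ proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{th:smooth}}
Consider \eqref{ocp} on any interval $[\tau,T]$, with $\|\beta\|_{C^2}\le1$ and a terminal cost whose Lipschitz constant is at most $\|G'\|_\infty+1$. Its minimisers satisfy $|\dot\gamma|\le K_0$ for a fixed $K_0$. The second variation of the action in a direction $\psi$ with $\psi(T)=0$ is
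\[
\int\big[(\dot\psi+\beta_x\psi)^2+(\dot\gamma+\beta)\beta_{xx}\psi^2\big]dt .
\]
Choose $c_0\le1$ so that it is at least $\frac12\int\dot\psi^2$ whenever $|\dot\gamma|\le K_0$ and $\beta\in\mathcal B_0$. Then, for a given $x$,
\begin{equation}\label{uniq}
\text{at most one minimiser ends in an interval on which the terminal cost is convex.}
\end{equation}

For fixed $N$, the value $W^N$ depends continuously on $\beta$, by the gradient bound in the proof of Proposition \ref{p:apriori} and Duhamel's formula. The value $W^*$ is also continuous in $\beta$. Hence the sets
\[
\big\{\beta\in\mathcal B_0:\ \|W^N(T,\cdot)-W^*\|_*<1/m\ \text{ for some }N\ge m\big\}
\]
are open. By Baire's theorem and Lemma \ref{l:crit}(c), it suffices to show that they are dense.

Fields vanishing near $t=0$ are dense in $\mathcal B_0$. Fix such a field $\beta_0$, with value $W^*$, and finitely many regular points $x_i$. We shall find a field arbitrarily close to $\beta_0$, an arbitrarily large $N$, and points $\tilde x_i$ arbitrarily close to $x_i$, such that $W^N(T,\tilde x_i)$ exceeds $W^*(x_i)$ by arbitrarily little. Density then follows from Lemma \ref{l:crit}(c), by exhausting a countable dense set of regular points. The parameters $\tau,\delta,h,\theta,\e$ are chosen in this order, each small in terms of the previous ones.

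\emph{Step 1: a formal solution.} By Borel's lemma there is a smooth function $\mathcal V(t,x;\e)$, $\e\in[0,1]$, which equals $g$ at $t=0$ and solves \eqref{nash} with $\beta=0$ to infinite order there. For large $|x|$ we take it equal to the exact affine solutions. Choose $\tau$ so small that $\beta_0=0$ on $[0,\tau]$. On this interval the defect of $\mathcal V(\cdot\,;0)$ is $O(\tau^\infty)$. Let $\mathcal W$ be the sum of its components. Fix $K$ so large that all the optimal endpoints considered below lie in $(-K+1,K-1)$.

\emph{Step 2: an exact solution which is convex at the optimal endpoints.} In terms of $W$, system \eqref{sw} is the scalar equation
\begin{equation}\label{ell}
\partial_t\big(W_t+\tfrac12W_x^2\big)+\partial_x\big((W_t+\tfrac12W_x^2)W_x\big)=0 .
\end{equation}
Its linearisation has divergence form, with matrix $\left(\begin{smallmatrix}1&s\\ s&s^2+\rho\end{smallmatrix}\right)$, and is uniformly elliptic at $\mathcal W$. Take a simply connected domain $\Omega$, uniformly smooth after dilation by $1/\tau$, with
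\[
[\tau/2,\tau]\times[-K-2,K+2]\subset\overline\Omega\subset[\tau/4,\tau]\times[-K-3,K+3].
\]
Let $\zeta$ be a cut-off equal to $1$ on $[-K,K]$ and supported in $(-K-1,K+1)$. We solve \eqref{ell} in $\Omega$ with boundary values $\mathcal W-\delta^{7/4}\zeta(x)\cos(x/\delta)$ on $\{t=\tau\}$ and $\mathcal W$ elsewhere.

The added term is $O(\delta^{1/4})$ in $C^{1,1/2}$. By energy and Schauder estimates \cite[Chapter 8]{GT}, the linearised Dirichlet problem has an inverse in $C^{1,1/2}$ bounded by a power of $1/\tau$. The contraction principle gives a solution at distance $O(\tau^\infty)+O_\tau(\delta^{1/4})$ from $\mathcal W$ in this space. By elliptic regularity it is smooth, and the same bound holds in every $C^k$ away from $\{\tau\}\times\operatorname{supp}\zeta$.

Recover the two components and glue them to $\mathcal V(\cdot\,;0)$, using a cut-off equal to $1$ near $\{\tau\}\times[-K-1,K+1]$. Call the result $\Phi_1$. Its defect is small, and it vanishes near this segment. Let $\beta_1$ be $\beta_0$ plus the field \eqref{field} of $\Phi_1$. Let $G_1$ be the sum of the components of $\Phi_1(\tau,\cdot)$, as a function of $\xi$. As $\delta\to0$ and then $\tau\to0$, we have $\beta_1\to\beta_0$ in $\mathcal B$ and $G_1\to G$ uniformly.

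Consider \eqref{ocp} on $[\tau,T]$ with data $(\beta_1,G_1)$. Up to a translation, an optimal endpoint $y$ minimises $F(y)-\delta^{7/4}\cos(y/\delta)$, where $F$ is semiconcave uniformly in $\delta$. At one of the two neighbouring multiples of $2\pi\delta$, the value of $F$ is at most $F(y)+C\delta^2$. So $1-\cos(y/\delta)\le C\delta^{1/4}$, and therefore $G_1''(y)>0$.

Choose points $x_i'$ close to $x_i$ which are regular for this problem, with optimal endpoints $y_i$. An optimal path is determined by its endpoint, through $u(\tau)=-G_1'(y)$. In particular the $y_i$ are distinct.

\emph{Step 3: flat pieces.} Apply Lemma \ref{l:finger} to $\Phi_1$ on disjoint half--discs centred at the points corresponding to the $y_i$. Glue with fixed cut-offs equal to $1$ near the centres, and call the result $\Phi_{h,\theta}$. The defect changes only where the cut-offs are not constant, and there by $O(h)$. So the associated data $(\beta_{h,\theta},G_{h,\theta})$ tend to $(\beta_1,G_1)$ as $h\to0$, in $\mathcal B$ and uniformly on $\RR$ respectively, uniformly in $\theta$. Moreover $G_{h,\theta}$ is convex on fixed intervals $\mathcal I_i$ around the $y_i$, and its Lipschitz constant is at most $\|G'\|_\infty+1$.

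Fix a small $h$ and let $\theta\to0$ along a sequence for which these data converge, to $(\beta_h,G_h)$ say. Split the interval in Lemma \ref{l:finger}(c) at the zero of $s$, if there is one. Passing to a subsequence, we find fixed intervals $I_i\subset\mathcal I_i$ of positive length such that
\begin{equation}\label{alt}
\text{either}\quad s\ge0,\ b\le\sqrt\theta\ \text{ on }I_i,\qquad\text{or}\quad s\le0,\ a\le\sqrt\theta\ \text{ on }I_i .
\end{equation}
By Lemma \ref{l:finger}(a), $I_i$ shrinks to $y_i$ as $h\to0$.

Let $x$ range over a small closed interval centred at $x_i'$. All minimisers for $(\beta_1,G_1)$ then end in the interior of $\mathcal I_i$, and for small $h$ so do those for $(\beta_h,G_h)$. By \eqref{uniq} they are unique, and hence continuous in $x$. The endpoint map for $(\beta_1,G_1)$ is injective, so its values at the two extremes lie on opposite sides of $y_i$. The endpoint map for $(\beta_h,G_h)$ converges to it as $h\to0$. By the intermediate value theorem there is $x_i''$ near $x_i'$ whose unique minimiser for $(\beta_h,G_h)$ ends at the midpoint of $I_i$. Let $\Lambda_i$ be its value. With our choice of parameters, $\Lambda_i$ is arbitrarily close to $W^*(x_i)$.

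\emph{Step 4: restoring the noise.} For each $\theta$ in the sequence consider
\[
\Phi_{h,\theta}+\mathcal V(\cdot\,;\e_N)-\mathcal V(\cdot\,;0),
\]
with viscosity $\e_N$. Its defect vanishes to infinite order at $t=0$, and tends to that of $\Phi_{h,\theta}$ as $N\to\infty$. Choose $N=N(\theta)\to\infty$ so fast that the resulting changes of the field in $\mathcal B$, and of the trace at time $\tau$ in the uniform norm, tend to zero with $\theta$.

By Section \ref{s:defect} and uniqueness, we have constructed on $[0,\tau]$ the solution of \eqref{nash} with costs $g$, viscosity $\e_N$, and a field close to $\beta_0$. Its trace at time $\tau$ is admissible by Proposition \ref{p:apriori}.

Apply Proposition \ref{p:pers} on $[\tau,T]$, as $\theta\to0$, with $x=x_i''$, $\Lambda=\Lambda_i$ and $[y_-,y_+]=I_i$. Conditions (i) and (ii) hold because the unique optimal endpoint is interior to $I_i$. In the first case of \eqref{alt}, $G_h$ is nondecreasing on $I_i$, so $z(x_i'')$ is not to the left of the optimal endpoint. Together with $b\le\sqrt\theta$ this gives the first alternative of (iii). The second case gives the second alternative. We obtain points $\tilde x_i\to x_i''$ with $\limsup W^N(T,\tilde x_i)\le\Lambda_i$, as required. \qed

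\begin{rmk}
Suppose that \eqref{nash} with $\e=0$ and costs $g$ has a $C^2$ solution with bounded derivatives. Along its trajectories $a$ and $b$ solve linear homogeneous equations, so they stay positive. By \eqref{waste}, its total cost is strictly larger than $W^*$ at every point. For the fields of Theorem \ref{th:smooth}, this classical equilibrium is therefore not the limit of the $N$--leader equilibria.
\end{rmk}

\section{Examples and applications}\label{s:ex}
We describe the waste--free outcome for $\beta=0$, where $\Ac(x,y)=(x-y)^2/2T$.

\subsection{Equal and unequal resources}
In an electoral game with $\nu^1\le\nu^2$, the final opinion $y_*$ minimises
\[
\Big(\frac1{\nu^1}-\frac1{\nu^2}\Big)\Sigma(y)+\frac{(x-y)^2}{2T}.
\]
Under the hypotheses of Theorem \ref{th:step} or \ref{th:generic}, the group with the more expensive control spends nothing in the limit. The other acts as if it were alone, with its stake reduced by that of its rival. If $\nu^1=\nu^2$, neither group acts and the followers evolve as in the uncontrolled model.

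\subsection{Linear costs}
Let $g_1=\alpha_1y$ and $g_2=-\alpha_2y$ with $\alpha_1\ge\alpha_2>0$. For every $N$ the equilibrium is $u^1=-\alpha_1$, $u^2=\alpha_2$. The waste--free outcome is $u^1=\alpha_2-\alpha_1$, $u^2=0$, and it lowers the two costs by $T(\alpha_1\alpha_2-\alpha_2^2/2)$ and $T\alpha_2^2/2$. Thus Theorem \ref{th:smooth} cannot hold for all fields. It shows that arbitrarily weak fields change this explicit equilibrium by a quantity of order one, for arbitrarily large $N$.

\subsection{Quadratic costs}
Let $g_k=\psi^k(y-\bar v^k)^2/2\nu^k$, with $\psi^k>0$, on a compact interval $I\subset(\bar v^1,\bar v^2)$. Extend the costs so that $G$ is convex, and put
\[
\Gamma=\sum_k\frac{\psi^k}{\nu^k},\qquad\bar v=\frac1\Gamma\sum_k\frac{\psi^k}{\nu^k}\bar v^k .
\]
If $x,\bar v\in I$, then $y_*=(x+T\Gamma\bar v)/(1+T\Gamma)$, which tends to $\bar v$ for long horizons. For $\nu^1=\nu^2$ this is the asymptotic opinion found in \cite{APZ} under best replies. In the waste--free outcome it is reached with one of the two groups idle.

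\section*{Conclusion}
For two groups of leaders with opposite monotone terminal costs, we have identified the large population limit of the exact Nash equilibrium in a regime where the formal limit system is ill posed. For admissibly smoothed step costs and for generic seats--votes curves, the whole sequence converges to the solution of one control problem, with a single active group. For smooth costs that are affine at infinity and generic weak fields, we have proved this along a subsequence only, and we do not know whether the whole sequence converges. Running costs, such as the populist term of \cite{APZ}, and games with more than two groups are not covered by our convexity argument.

\end{document}
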